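# THE COVERING NUMBER OF THE SPACE OF PROBABILITY MEASURES: PACKING OR COVERING?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Let $H(\epsilon,\Sigma)$ be the logarithm of the number of Prohorov balls of radius $\epsilon$ needed to cover the probability measures on a compact metric space $\Sigma$. Zeitouni and Kulkarni bounded $H$ from above by means of a covering of $\Sigma$, and from below by means of a packing. We ask which of the two gives the true value. For $\Sigma=[0,1]^d$ with any norm it is the packing: $H=\rho\epsilon^{-d}\log(1/\epsilon)+O(\epsilon^{-d})$, where $\rho$ is the number of centers per unit volume in a densest packing by translates of the unit ball. Under a rigidity assumption on densest packings, which holds for the Euclidean norm in dimensions 1, 2, 3, 8 and 24, we also obtain the next term: $H=\rho\epsilon^{-d}\log\frac1{4\epsilon}+o(\epsilon^{-d})$. When the metric entropy of $\Sigma$ is regularly varying in $1/\epsilon$ with positive index, the covering prevails, in the sense that $\log H$ is asymptotic to that entropy.

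**Abbreviated Title:** Covering Probability Measures.

**Keywords:** Metric Entropy, Prohorov Metric, Sphere Packing.

**Mathematics Subject Classifications:** Primary: 60B10; Secondary: 41A46, 52C17.

## 1 Introduction

How many probability measures on a compact metric space $\Sigma$ must be listed so that every other one is within Prohorov distance $\epsilon$ of the list? Write $\mathcal M_1(\Sigma)$ for the space of these measures, $N(\epsilon,Y)$ for the least number of closed $\epsilon$-balls that cover a metric space $Y$, and $H(\epsilon,\Sigma)=\log N(\epsilon,\mathcal M_1(\Sigma))$. Three cases will concern us:

1. $\Sigma$ is a cube in a finite dimensional normed space.
2. $\Sigma$ is a cube in a space whose densest sphere packings are understood, such as Euclidean $\mathbb R^3$ or $\mathbb R^8$.
3. $\Sigma$ is infinite dimensional. For instance, $\Sigma=\mathcal M_1([0,1]^d)$, so that $\mathcal M_1(\Sigma)$ is a space of priors.

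The question comes from Zeitouni and Kulkarni (1993), who use $H$ to set the block lengths of a rule for classifying an unknown distribution. Their Lemma 1 and their Appendix give
$$\big(N(2\epsilon,\Sigma)-1\big)\log\frac1{8\epsilon}\ \le\ H(\epsilon,\Sigma)\ \le\ N(\epsilon,\Sigma)\log\frac e\epsilon+\log2. \tag{1.1}$$
The upper bound moves all mass to the centers of a covering and rounds the weights. The lower bound considers measures carried by a packing. Bolley, Guillin and Villani (2007) adapted the upper bound to Wasserstein distances. Berger and Bochi (2021) observed that (1.1) identifies $\lim\log H/\log(1/\epsilon)$ with the box dimension of $\Sigma$, when the latter exists, and proved the Wasserstein analogue. We know of no earlier result that closes the gap in (1.1). On a cube this gap is a factor $2^d$, and in infinite dimensions the two sides can differ by a power.

One might expect the upper bound to be sharp, since the atoms of an approximating measure have to come within $\epsilon$ of nearly all the mass. However, an atom placed midway between two masses less than $2\epsilon$ apart can be fed by either of them, in any proportion. Only the sum of the two masses then needs to be known accurately. This suggests that the number of accurate parameters is a packing number.

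Section 2 confirms this. Let $\rho$ be the largest density of a subset of $(\mathbb R^d,\|\cdot\|)$ whose points are at mutual distances at least 2. For every norm,
$$H(\epsilon,[0,1]^d)=\rho\,\epsilon^{-d}\log(1/\epsilon)+O(\epsilon^{-d}).$$
The lower bound here is implicit in the Appendix of [17], and our contribution is the upper bound. In the Euclidean plane, (1.1) places the leading coefficient between $0.096$ and $0.385$, and its value is $1/\sqrt{12}\approx0.289$.

Section 3 shows that, under assumption R-1) below, the next term is $-\rho\epsilon^{-d}\log4$. For example, in the Euclidean norm,
$$H(\epsilon,[0,1]^{24})=\epsilon^{-24}\log\frac1{4\epsilon}+o(\epsilon^{-24}).$$
Section 4 proves a lower bound for all compact $\Sigma$ in terms of covering numbers at radius nearly $\epsilon$. For a broad class of infinite dimensional spaces, it shows that the upper bound in (1.1) is the correct one on the logarithmic scale.

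We turn to the definitions. By Strassen (1965), the Prohorov distance satisfies $d_P(\mu,\nu)\le\epsilon$ exactly when some coupling of $\mu$ and $\nu$ gives probability at most $\epsilon$ to pairs more than $\epsilon$ apart. Balls $B(x,r)$ are closed, and a set is *$t$-separated* if its points are at mutual distances at least $t$. The 1-separated subsets of $\mathbb R^d$ form a compact metrizable space under local convergence (the Fell topology). The following assumption on the norm is used only in Section 3.

**R-1)** There is a compact, translation invariant family $\mathcal X$ of 2-separated subsets of $\mathbb R^d$ such that:

1) Every stationary random 2-separated set of intensity $\rho$ belongs a.s. to $\mathcal X$.

2) If $X\in\mathcal X$ and $z\notin X$, then at least two points of $X$ are at distance less than 2 from $z$.

3) For each fixed $\zeta>0$ there are, as $R\to\infty$, lists of $\exp(o(R^d))$ members of $\mathcal X$ with the following property. For every $X\in\mathcal X$, the set $X\cap[0,R]^d$ lies in the $\zeta$-neighborhood of some listed member.

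In words, densest packings have no loose balls and carry no information per unit volume. In the Appendix we deduce R-1) from the solutions of the Euclidean sphere packing problem for $d=1,2,3,8,24$. In these dimensions $\rho=\frac12,\frac1{\sqrt{12}},\frac1{\sqrt{32}},\frac1{16},1$, respectively.

## 2 Measures on a Cube

Constants $C,c>0$ depend only on $d$ and the norm, and may change from line to line. A subscript indicates a further dependence. We write $\lg$ for $\log_2$ and $|\alpha|$ for the total mass of a measure $\alpha$.

We begin with the simplex $\Delta_k$ of probability vectors in $\mathbb R^k$, with the total variation distance $\sum_i(q_i-q_i')_+$.

**Lemma 1** For $k\ge2$ and $0<\epsilon<1/4$,
$$0\le\log N(\epsilon,\Delta_k)-(k-1)\log\frac1{4\epsilon}\le C(k\sqrt\epsilon+\log k).$$
If $\Sigma$ contains $k$ points at mutual distances greater than $2\epsilon$, then $H(\epsilon,\Sigma)\ge\log N(\epsilon,\Delta_k)$.

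**Proof** Put $n=k-1$ and $\Delta=\Delta_k$, and normalize $n$-dimensional volume so that $\Delta$ has volume 1. In the affine hull of $\Delta$, an $\epsilon$-ball is a translate of $E=\epsilon(\Delta-\Delta)$. Its volume is $\binom{2n}n\epsilon^n$ (Rogers and Shephard (1957)), which lies between $(4\epsilon)^n/(2n+1)$ and $(4\epsilon)^n$. This gives the lower bound.

By Rogers and Zong (1997), $\Delta$ is covered by at most $Cn^2\operatorname{vol}(\Delta-E)/\operatorname{vol}(E)$ translates of $E$. The negative parts of the coordinates of a point of $\Delta-E$ sum to at most $\epsilon$. Sorting the points by their set of negative coordinates, we get
$$\operatorname{vol}(\Delta-E)\le\sum_j\binom{n+1}j\binom nj\epsilon^j(1+\epsilon)^{n-j}\le(1+\epsilon)^n(1+\sqrt\epsilon)^{2n+1}.$$
A center $y\notin\Delta$ can be replaced by any $y'\in\Delta$ with $y'\le y_+$, without increasing its distance from any point of $\Delta$. This gives the upper bound.

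For the last assertion, take a Borel map $\Sigma\to\{1,\dots,k\}$ equal to $i$ on the $\epsilon$-ball about the $i$-th point $x_i$. If $d_P(\sum q_i\delta_{x_i},\nu)\le\epsilon$, the image of $\nu$ is within $\epsilon$ of $q$. □

From here to the end of Section 3, $\Sigma=[0,1]^d$ and $\epsilon$ is small. We magnify the cube to $\Omega=[0,1/\epsilon]^d$. For finite measures on $\Omega$, write $\alpha\approx\beta$ if they are the marginals of a measure carried by $\{\|x-y\|\le1\}$. This relation respects sums and positive multiples. If $\mu^\circ\le\mu$, $\nu^\circ\le\nu$, $\mu^\circ\approx\nu^\circ$ and $|\mu^\circ|\ge1-\epsilon$, then $d_P(\mu,\nu)\le\epsilon$ on the original scale.

Partition $\Omega$ into congruent cubes of diameter between $1/2$ and 1, called *cells*. Give each cell two indices; the spare index is needed only in Section 3. Let $V$ be the set of indices, $Q_v$ the cell of $v$, and $c_v$ its center. Two indices are *neighbors* if their cells are at distance at most 2. Each index has at most $D$ neighbors, itself included, where $D$ is a constant. Set
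$$M=\#V,\qquad p=\rho\epsilon^{-d},\qquad J=\lceil\lg(1/\epsilon)\rceil.$$
Both $M$ and $p$ are of order $\epsilon^{-d}$.

For $1\le t\le3$, the largest $t$-separated subset of a cube of side $R\ge1$ has $\rho(2R/t)^d+O(R^{d-1})$ points. (Average over translates of a dense packing for one inequality, and repeat the cube periodically for the other.) In particular, for $J^{-2}\le\delta\le1$,
$$\text{a $(2-\delta)$-separated subset of $\Omega$ has at most $p+C\delta M$ points.} \tag{2.1}$$
Taking $t=2+\epsilon$ and using Lemma 1 also gives
$$H(\epsilon,[0,1]^d)\ge p\log\frac1{4\epsilon}-o(M). \tag{2.2}$$

For the upper bound we need measures that can take up a little stray mass without knowing where it lies. For each $\delta\in\{\frac18,\frac1{16},\dots\}$, fix a maximal $\delta$-separated set $Y_\delta\subset\Omega$. Let $\sigma(y,\delta)$ be the uniform distribution on $Y_\delta\cap B(y,1-2\delta)$.

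**Lemma 2** There is a constant $c_0\in(0,1)$ with the following property. Let $x\in\Omega$ and $\|x-y\|\le\delta$. If $\lambda$ is a measure on $\Omega\cap B(x,2-8\delta)$ whose mass outside $B(x,\delta)$ is at most $c_0\delta^d|\lambda|$, then $\lambda\approx|\lambda|\sigma(y,\delta)$.

**Proof** Let $z\in\Omega\cap B(x,2-8\delta)$. A point of $Y_\delta$ within $\delta$ of $(x+z)/2$ is an atom of $\sigma(y,\delta)$ and is within distance 1 of $z$. Choose $c_0$ so that there are at most $1/(c_0\delta^d)$ atoms. The mass outside $B(x,\delta)$ can then be sent to atoms within distance 1 without overfilling any of them. Every atom is within distance 1 of all of $B(x,\delta)$, so the remaining mass can fill the remaining room. □

Fix $\mu\in\mathcal M_1(\Omega)$. Let $\mu_v$ be one half of the restriction of $\mu$ to $Q_v$, and let $m_v=|\mu_v|$. Put $V_0=\{v:m_v\ge4^{-J}/M\}$. The indices outside $V_0$ carry total mass at most $\epsilon^2$.

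**Definition** A *$K$-marking* of $\mu$ assigns to each $v\in V_0$ a point $x_v\in\bar Q_v$ and a level $a_v\in\{0,\dots,2J\}$, and gives $V_0$ a total order $\prec$ along which the levels do not decrease. It must satisfy
$$m_v\le2^{1-a_v}/M\quad\text{if }a_v\ge1, \tag{2.3}$$
$$\mu_v(B(x_v,\delta))\ge\delta^d2^{-a_v}/(KM)\quad\text{for }0<\delta\le1. \tag{2.4}$$

Every nonzero measure $\alpha$ on a cell has a point $x$ in its closed support such that
$$\alpha(B(x,\delta))\ge(\delta/2)^d|\alpha|\quad\text{for }0<\delta\le1. \tag{2.5}$$
To find it, pass repeatedly to the heaviest of the $2^d$ subcubes of half the side. Choose $x_v$ in this way for $\mu_v$, and let $a_v$ be the least integer $a\ge0$ with $m_v\ge2^{-a}/M$. Order by level, giving the two indices of a cell the same point and consecutive places. This is a $2^d$-marking, which we call *standard*.

Given any marking, call $v$ a *root* if $\|x_u-x_v\|\ge2-J^{-2}$ for all $u\prec v$. Let $k$ be the number of roots. By (2.1),
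$$k\le p+CM/J^2. \tag{2.6}$$
Only the roots will need accurate weights, and the main cost of these weights, in bits, will be
$$S=\sum_{r\text{ root}}(J-a_r)_+\le kJ.$$

Two further quantities measure how hard an index is to describe. For a non-root, let
$$g_v=\min\Big\{1,\ \max_{u\prec v}\,(2-\|x_u-x_v\|)\Big\}>J^{-2}.$$
For any $v\in V_0$, let $\ell_v$ be the least $a\in\{0,\dots,J-1\}$ such that
$$Q_v\subset\bigcup_{u:\,a_u\le a}B\big(x_u,\,2-(a+1)^{-2}\big), \tag{2.7}$$
with $\ell_v=J$ if there is no such $a$. Finally, put
$$h_v=2+Mm_v+\ell_v+\begin{cases}a_v&\text{if $v$ is a root,}\\ g_v^{-1/2}&\text{otherwise.}\end{cases}$$
The next lemma says that large values of $h_v$ are paid for by a decrease in $S$.

**Lemma 3** For every marking, with constants independent of $K$,
$$S+c\sum_{v\in V_0}h_v\le pJ+CM. \tag{2.8}$$

**Proof** Fix an integer $0\le a<J$. Among the indices with $\ell_v>a$, choose a fraction at least $1/D$ of which no two are neighbors. In each chosen cell take a point outside the union in (2.7). These points and the points of the roots of level at most $a$ form a $(2-(a+1)^{-2})$-separated set. Hence
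$$\#\{r\text{ root}:a_r\le a\}+D^{-1}\#\{v:\ell_v>a\}\le p+CM(a+1)^{-2}.$$
Summing over $a$ gives
$$S+D^{-1}\sum_v\ell_v\le pJ+CM. \tag{2.9}$$

For $1\le t\le J$, the points of the roots and of the non-roots with $g_v^{-1/2}>t$ form a $(2-t^{-2})$-separated set. So there are at most $p-k+CMt^{-2}$ such non-roots. Integrating over $t$ gives $\sum g_v^{-1/2}\le(p-k)J+CM$, and therefore
$$S+\sum_{v\text{ non-root}}g_v^{-1/2}\le pJ+CM. \tag{2.10}$$

Since $a_r\le2J$, (2.6) gives
$$S+\tfrac12\sum_{r\text{ root}}a_r\le kJ\le pJ+CM. \tag{2.11}$$
Average (2.9)–(2.11), and use $\sum(2+Mm_v)\le3M$. □

We shall count centers of balls by describing them with binary strings. An integer $n\ge0$ is written in a self-delimiting code of length $O(\lg(n+2))$, so descriptions can be concatenated. The next lemma removes non-roots cheaply and with no loss of mass.

**Lemma 4** Take a $K$-marking and a set $T\subset V_0$ containing all roots. There are measures $\mu_v'$, $v\in T$, with $\mu_v/2\le\mu_v'\le\mu_v$, and measures $\nu_v$, $v\in V_0\setminus T$, such that
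$$\sum_{v\in V_0}\mu_v-\sum_{v\in T}\mu_v'\ \approx\sum_{v\in V_0\setminus T}\nu_v.$$
Given $\epsilon$, $K$ and $v$, the measure $\nu_v$ can be described in $C_K\lg h_v$ bits.

**Proof** Treat the indices of $V_0\setminus T$ from last to first. At its turn, $v$ may borrow a submeasure of $\mu_u/(2D)$ from each neighbor $u\prec v$. Let $\mu_v'$ be what remains of $\mu_v$ after all later indices have borrowed. Then $\mu_v'\ge\mu_v/2$. It suffices to construct $\nu_v$ so that $\nu_v\approx\mu_v'+(\text{what $v$ borrows})$.

Put $w(\delta,a)=\delta^d2^{-a}/(2DKM)$. By (2.4), if $a\ge a_u$, then any amount up to $w(\delta,a)$ can be borrowed from $u$ inside $B(x_u,\delta)$. Let $A\ge2$ be a large constant depending on $K$.

a) Suppose that $a_v>A(1+\ell)$, where $\ell=\ell_v$. Then $\ell<J$, so (2.7) holds with $a=\ell$. Keep only the balls in (2.7) that meet $Q_v$. Their indices $u$ are neighbors of $v$ and precede it.

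Choose a dyadic $\delta$ with $\frac1{16}<\delta(\ell+1)^2\le\frac18$, and put $w=w(\delta,\ell)$. If $A$ is large enough, (2.3) gives $m_v\le c_0\delta^dw$, whatever the value of $\ell$. Split $\mu_v'$ into pieces, one carried by each ball. Bring the piece belonging to $u$ up to mass $w$ by borrowing from $u$ inside $B(x_u,\delta)$. By Lemma 2 we may take
$$\nu_v=w\sum_u\sigma(y_u,\delta),\qquad y_u\in Y_\delta,\quad\|y_u-x_u\|\le\delta.$$
This measure is described by $\ell$ and at most $D$ points $y_u$. Each point has at most $C\delta^{-d}\le Ch_v^{2d}$ possible values.

b) Suppose that $a_v\le A(1+\ell_v)$. Take $u\prec v$ with $\|x_u-x_v\|\le2-g_v$, and a dyadic $\delta\in(g_v/16,g_v/8]$. Choose $y\in Y_\delta$ within $\delta$ of $(x_u+x_v)/2$. Then $B(y,1)$ contains both $B(x_u,\delta)$ and $B(x_v,\delta)$. Put $w=w(\delta,a_v)$, write $|\mu_v'|=jw+t$ with $j$ an integer and $0\le t<w$, and set
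$$\nu_v=jw\,\delta_{c_v}+w\,\delta_y.$$
The atom $y$ receives mass $t$ from $\mu_v'$ inside $B(x_v,\delta)$, which is available by (2.4). It also receives mass $w-t$ borrowed from $u$ inside $B(x_u,\delta)$. The rest of $\mu_v'$ goes to $c_v$.

The remainder $t$ does not appear in $\nu_v$, which is described by $\delta$, $a_v$, $y$ and $j$. Here $\delta^{-1}\le16h_v^2$ and $a_v\le Ah_v$. There are at most $C\delta^{-d}$ choices of $y$, and $j\le C_K\delta^{-d}h_v$ by (2.3). □

**Lemma 5** For any $K$ and $s$, the measures that have a $K$-marking with $S\le s$ can be covered by at most $2^{(s+pJ)/2+C_KM}$ Prohorov balls of radius $\epsilon$.

**Proof** Apply Lemma 4 with $T$ the set of roots. Round each $|\mu_r'|$ down to $j_r2^{-J-1}/M$, with $j_r$ an integer, and place this mass at $c_r$. Add the measures $\nu_v$, and put the missing mass at the origin. The missing mass is at most $\epsilon/2+\epsilon^2$, so the resulting probability measure is within $\epsilon$ of $\mu$.

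Describing $V_0$ and $T$ takes $2M$ bits. By (2.3), $j_r\le2^{J-a_r+1}h_r$. We first give $a_r$ and $\lceil h_r\rceil$ and then the binary digits of $j_r$, using $(J-a_r)_++C\lg h_r$ bits in all. With $c$ as in (2.8), the total length is at most
$$2M+S+C_K\sum_v\lg h_v\ \le\ S+\frac c2\sum_vh_v+C_KM\ \le\ \frac{S+pJ}2+C_KM.$$
There are fewer than $2^{n+1}$ strings of length at most $n$. □

**Theorem 1** For every $d\ge1$ and every norm on $\mathbb R^d$, as $\epsilon\to0$,
$$H(\epsilon,[0,1]^d)=\rho\,\epsilon^{-d}\log\frac1\epsilon+O(\epsilon^{-d}).$$

**Proof** The lower bound is (2.2). By Lemma 3, every standard marking has $S\le pJ+CM$. Lemma 5 therefore covers all measures by $2^{pJ+CM}$ balls. □

## 3 The Second Term

We now show that (2.2) is sharp under R-1). Lemma 5 already disposes of all measures except those whose roots form a nearly optimal packing. It will also dispose of those with appreciable mass between the roots. For the measures that remain, everything except the weights of the roots can be described at negligible cost.

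In this section constants may depend on $\mathcal X$. By compactness and R-1) 2), for each $t>0$ there is $\gamma(t)\in(0,1]$ such that, if $X\in\mathcal X$ and $\operatorname{dist}(z,X)\ge t$, then two points of $X$ lie within $2-\gamma(t)$ of $z$. In particular, every point of $\mathbb R^d$ is within $2-\gamma(1)$ of $X$. Fix a dyadic $\kappa\le\gamma(1)/9$, and put $\zeta=\frac12\min\{\kappa,\gamma(\kappa/2)\}$.

Fix a standard marking of each $\mu$, and let $X_\mu$ be the set of points $x_r$ of its roots. For an integer $R$, group the cells into cubical *blocks* of $R^d$ cells, leaving $o(M)$ cells over. Call a block $W$ *crystalline* if there is $X\in\mathcal X$ such that $X\cap W$ lies within $\zeta$ of $X_\mu$ and $X_\mu\cap W$ lies within $\zeta$ of $X$.

**Lemma 6** Assume R-1), and fix $R$ and $C_0$. As $\epsilon\to0$, the proportion of crystalline blocks tends to 1, uniformly over the measures with $k\ge p-C_0M/J$.

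**Proof** Take any sequence of such measures with $\epsilon\to0$, and let $\xi$ be uniform on $\Omega$. The laws of $X_\mu-\xi$ have subsequential limits, by compactness. Every limit is stationary, because $\Omega$ is a growing cube, and is 2-separated, because $J\to\infty$.

For continuous $f$ of compact support, $X\mapsto\sum_{x\in X}f(x)$ is bounded and continuous. Its mean at $X_\mu-\xi$ is $k\epsilon^d\int f+O_f(\epsilon)$, which tends to $\rho\int f$. So every limit has intensity $\rho$, and is carried by $\mathcal X$.

It follows that $X_\mu-\xi$ lies in any given neighborhood of $\mathcal X$ with probability tending to 1. For a small enough neighborhood, depending on $R$ and $\zeta$, this makes the block containing $\xi$ crystalline. □

Call a cell *inner* if it lies in a crystalline block, at distance at least 4 from the boundary of that block. If $z$ is in the closure of an inner cell, then
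$$\operatorname{dist}(z,X_\mu)\le2-\gamma(1)+\zeta\le2-8\kappa, \tag{3.1}$$
$$\operatorname{dist}(z,X_\mu)\ge\kappa\ \Longrightarrow\ \text{two points of $X_\mu$ lie within $2-\zeta$ of $z$.} \tag{3.2}$$
Indeed, the hypothesis in (3.2) gives $\operatorname{dist}(z,X)\ge\kappa/2$ for the set $X$ of the block. The two points of $X$ within $2-\gamma(\kappa/2)$ of $z$ are then within $\zeta$ of distinct points of $X_\mu$.

**Theorem 2** If the norm satisfies R-1), then, as $\epsilon\to0$,
$$H(\epsilon,[0,1]^d)=\rho\,\epsilon^{-d}\log\frac1{4\epsilon}+o(\epsilon^{-d}).$$
In particular, this holds for the Euclidean norm when $d=1,2,3,8,24$.

**Proof** By (2.2) and the Appendix, only the upper bound under R-1) is needed. We divide the measures into three classes.

a) The first class consists of the measures whose standard marking has $S\le pJ-C_0M$. If the constant $C_0$ is large enough, Lemma 5 covers it by $2^{p(J-3)}\le(4\epsilon)^{-p}$ balls.

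Every other measure satisfies, by $S\le kJ$ and Lemma 3,
$$k\ge p-C_0M/J,\qquad\sum_vh_v\le CM. \tag{3.3}$$
Fix a small $\theta>0$; the constants $C,c$ will not depend on it. By (3.3), with $a^*=C/\theta$, at most $\theta M$ roots have level above $a^*$.

Choose $R\ge1/\theta$ large enough for two properties to hold. First, a member of the list in R-1) 3), for one block and accuracy $\zeta$, can be named in $\theta R^d$ bits. Second, for small $\epsilon$, all but $\theta M$ cells are inner. The latter is possible by Lemma 6.

Let $\beta\in(0,1)$ be a small number, chosen below in terms of $a^*$ alone. Call an inner cell *clean* if its part at distance more than $\kappa$ from $X_\mu$ has $\mu$-mass at most $\beta/M$, and *dirty* otherwise.

b) The second class consists of the remaining measures with more than $\theta M$ dirty cells. Choose at least $c\theta M$ dirty cells at mutual distances greater than 4. For small $\epsilon$ their indices belong to $V_0$.

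For the later index $v$ of each chosen cell, apply (2.5) to the part of $\mu_v$ at distance more than $\kappa$ from $X_\mu$. Use the resulting point as the new $x_v$, set $a_v=0$, and move $v$ to the front of the order. This produces a $K$-marking with $K=2^{d+1}/\beta$.

None of the moved indices was a root. An unmoved non-root is still a non-root, because the old point of each moved index is still held, in the same place in the order, by its twin. By (3.2), each moved index turns two old roots into non-roots once $J^{-2}<\zeta$. These pairs are disjoint, since the chosen cells are more than 4 apart. Each move thus creates at most one root and destroys at least two.

By (2.6), the new marking has
$$S\le(k-c\theta M)J\le pJ-c\theta MJ+CM.$$
Since $K$ is fixed and $J\to\infty$, Lemma 5 covers this class by $(4\epsilon)^{-p}$ balls for small $\epsilon$.

c) Consider a measure in neither class, with its standard marking. Call a root $r$ *regular* if $a_r\le a^*$ and every cell meeting $B(x_r,2)$ is clean. Call a cell *good* if it is inner and all roots whose points lie within distance 2 of it are regular. At most $C\theta M$ roots are irregular, and at most $C\theta M$ cells are not good.

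Apply Lemma 4, with $T$ consisting of the roots and the indices in $V_0$ of the good cells. Regroup $\sum_{v\in T}\mu_v'$ as $\sum_r\lambda_r$, as follows. Each root $r$ keeps $\mu_r'$. For each non-root $v\in T$, every point of $Q_v$ is assigned, with its mass under $\mu_v'$, to a nearest root. That root is regular, by (3.1).

For an irregular root we have $\lambda_r=\mu_r'\approx|\lambda_r|\sigma_r$, where $\sigma_r=\delta_{c_r}$.

For a regular root, $\lambda_r$ is carried by $B(x_r,2-8\kappa)$, and $|\lambda_r|\ge m_r/2\ge2^{-a^*-1}/M$. Its part outside $B(x_r,\kappa)$ lies in clean cells and is more than $\kappa$ away from all of $X_\mu$. That part therefore has mass at most $C\beta/M$. Choose $\beta$ so that $C\beta\le c_0\kappa^d2^{-a^*-1}$. Lemma 2 then gives
$$\lambda_r\approx|\lambda_r|\sigma_r,\qquad\sigma_r=\sigma(y_r,\kappa),$$
for any $y_r$ within $\kappa$ of $x_r$.

We next describe all the $\nu_v$ and $\sigma_r$ in $C\theta\lg(1/\theta)M$ bits. The set $V_0\setminus T$ and the set of irregular roots have at most $C\theta M$ elements, so they can be named within this budget. The $\nu_v$ fit in it as well: if $n=\#(V_0\setminus T)$, concavity and (3.3) give
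$$\sum_{v\in V_0\setminus T}\lg h_v\le n\lg(CM/n)\le C\theta\lg(1/\theta)M.$$

To describe the $y_r$, say which blocks are crystalline. For each such block $W$, with associated set $X$, name a listed $X'\in\mathcal X$ whose $\zeta$-neighborhood contains $X\cap W$. This takes $C\theta M$ bits. Every regular root is within $2\zeta\le\kappa$ of a point of one of the sets $X'\cap W$, which we take as $y_r$. Distinct roots get distinct points.

The sets $X'\cap W$ are 2-separated, so together they have at most $p+CM/R$ points. There are at least $p-C\theta M$ regular roots. It is therefore enough to name the unused points, of which there are at most $C\theta M$.

Only the weights remain. The number $b=1-\sum_v|\nu_v|$ is already determined, and $\sum_r|\lambda_r|$ falls short of it by at most $\epsilon^2$. Hence a fixed $(\epsilon-\epsilon^2)$-net of $\Delta_k$ contains a vector $q$ with $\sum_r(|\lambda_r|-bq_r)_+\le\epsilon-\epsilon^2$. The probability measure
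$$\nu=\sum_v\nu_v+b\sum_rq_r\sigma_r$$
is then within $\epsilon$ of $\mu$. By Lemma 1 and (2.6), the net can be chosen with the logarithm of its size at most $p\log\frac1{4\epsilon}+o(M)$.

Combining the three classes,
$$H(\epsilon,[0,1]^d)\le p\log\frac1{4\epsilon}+C\theta\log(1/\theta)M+o(M).$$
Let $\epsilon\to0$ and then $\theta\to0$. □

We do not know whether the conclusion of Theorem 2 holds without R-1).

## 4 Measures on Infinite Dimensional Spaces

On a cube, describing where the mass lies cost a bounded number of bits per cell on average, which was negligible beside the weights. When covering numbers are much larger than packing numbers, this cost dominates. To see it, we use measures with equal weights at random locations.

**Theorem 3** For every compact metric space $\Sigma$, every $0<\epsilon\le1/4$ and every $\delta>0$,
$$H(\epsilon,\Sigma)\ge\frac{N(\epsilon+\delta,\Sigma)}{8\,(1+\log N(\delta,\Sigma))}-\frac12.$$

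**Proof** We start with the greedy covering argument of Lovász (1975). Take a $\delta$-net with $N(\delta,\Sigma)$ points. Cover it by $\epsilon$-balls, each time choosing a ball that contains the largest fraction of the points still uncovered. Let $1/\tau$ be the smallest of these fractions. The procedure takes at most $1+\tau\log N(\delta,\Sigma)$ steps, so
$$N(\epsilon+\delta,\Sigma)\le\tau\,(1+\log N(\delta,\Sigma)). \tag{4.1}$$
Let $\pi$ be uniform on the points uncovered just before a step with fraction $1/\tau$. Then $\pi(B(y,\epsilon))\le1/\tau$ for every $y\in\Sigma$.

If $\tau<4$, the theorem follows from (4.1). Otherwise put $n=\lfloor\tau/4\rfloor$, and let $\mu$ be the empirical measure of independent points $\xi_1,\dots,\xi_n$ with law $\pi$. Fix $\nu\in\mathcal M_1(\Sigma)$ and put
$$U_i=\min\{1,\ n\,\nu(B(\xi_i,\epsilon))\}.$$
These variables are independent and lie in $[0,1]$. By Fubini's theorem, $EU_i\le n/\tau\le1/4$.

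In any coupling, at most $U_i/n$ of the mass of the $i$-th sample point travels a distance at most $\epsilon$. Thus $d_P(\mu,\nu)\le\epsilon$ forces $\sum U_i\ge3n/4$. By Hoeffding's inequality this has probability at most $e^{-n/2}$. Every cover therefore has at least $e^{n/2}$ balls, and $H\ge\tau/8-1/2$. Now use (4.1). □

**Corollary 1** Let $\varphi(\epsilon)=\log N(\epsilon,\Sigma)$. Suppose there is $\alpha>0$ such that $\varphi(t\epsilon)/\varphi(\epsilon)\to t^{-\alpha}$ as $\epsilon\to0$, for every $t>0$. Then $\log H(\epsilon,\Sigma)\sim\varphi(\epsilon)$.

**Proof** The assumption makes $\varphi$ grow at least as fast as a positive power of $1/\epsilon$. So (1.1) gives $\limsup\log H/\varphi\le1$. Theorem 3 with $\delta=t\epsilon$ gives $\liminf\log H/\varphi\ge(1+t)^{-\alpha}$. Let $t\to0$. □

Under this assumption, the lower bound in (1.1) gives only $2^{-\alpha}\varphi(\epsilon)$ for $\log H$. Even an optimal packing can fall short by a power. Suppose that $\Sigma$ satisfies the assumption and lies in a Hilbert space. Any $n$ points in a ball of radius $r$ satisfy $\sum_{i<j}\|x_i-x_j\|^2\le n^2r^2$. Hence a $2\epsilon$-separated subset of $\Sigma$ has at most
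$$50\,N(1.4\epsilon,\Sigma)=\exp\{(1.4^{-\alpha}+o(1))\varphi(\epsilon)\}$$
points. So the packing formula of Theorem 1 fails for every such space.

As a last example, take the space of priors mentioned in the Introduction. By Theorem 1, $\Sigma=\mathcal M_1([0,1]^d)$ satisfies the assumption of Corollary 1 with $\alpha=d$. Therefore, for every norm,
$$\log\log N\big(\epsilon,\mathcal M_1(\mathcal M_1([0,1]^d))\big)\sim\rho\,\epsilon^{-d}\log(1/\epsilon).$$

## Appendix

Here we derive R-1) from known results on sphere packing, and we claim no novelty for this step. The argument for $d=8,24$ is that of Cohn and Elkies (2003, Section 8). A version for point processes appears in Cohen, Cohn and Viazovska (2026), and quantitative versions appear in Böröczky, Radchenko and Ramos (2023).

**Lemma** The Euclidean norm satisfies R-1) for $d=1,2,3,8,24$.

**Proof** For $d=1,2,8,24$, let $\Lambda$ be respectively $2\mathbb Z$, the hexagonal lattice, $E_8$ and the Leech lattice, each with minimal distance 2. Let $\mathcal X$ consist of the isometric copies of $\Lambda$. For $d=3$, let $\mathcal X$ consist of all close-packed stackings of hexagonal layers. These families are compact and translation invariant.

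*Condition 1).* Let $X$ be stationary and 2-separated, of intensity $\rho$. By the ergodic theorem $X$ has a density, whose mean is $\rho$. The density never exceeds $\rho$, so it equals $\rho$ a.s. For the same reason, a stationary separated set of density zero is a.s. empty.

For $d=1,2$, every Voronoi cell has volume at least $1/\rho$, with equality only if its center is surrounded as in $\Lambda$. This is clear for $d=1$; for $d=2$ see Fejes Tóth (1953). The mean cell volume is $1/\rho$. So equality holds for all cells, and $X\in\mathcal X$.

For $d=3$, the set $X$ is a.s. saturated, since otherwise stationarity would allow a positive density of points to be added. We use the following result of Hales (2005, Section 1). Each center $x$ of a saturated packing has a score $\psi(x)\le\psi_{\max}$, determined by the nearby centers, such that for a constant $c>0$,
$$\sum_{x\in X\cap B(0,r)}\Big(\sqrt{32}+c\,(\psi_{\max}-\psi(x))\Big)\le\operatorname{vol}B(0,r)+O(r^2).$$
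Moreover, $\psi(x)=\psi_{\max}$ only if $x$ has twelve touching neighbors in the face-centered cubic or the hexagonal close-packed pattern.

Since $\rho=1/\sqrt{32}$, the centers with $\psi\le\psi_{\max}-1/n$ have density zero for each $n$, so there are none. A packing in which every center has one of the two patterns is a close-packed stacking of hexagonal layers (Hales (2012, Section 1.3)).

For $d=8,24$, rescale $X$ to have intensity 1. Its separation becomes $r=\sqrt2$ or $r=2$, respectively. Viazovska (2017, Theorem 3) and Cohn et al. (2017, Section 4) construct a radial Schwartz function $f$ with $f(0)=\hat f(0)=1$ and $\hat f\ge0$. It satisfies $f(x)\le0$ for $\|x\|\ge r$, with equality there only if $\|x\|^2\in2\mathbb Z$. The Bartlett spectrum $\Gamma$ of $X$ is a nonnegative measure (Daley and Vere-Jones (2003, Section 8.2)), and
$$E\sum_{x\in X\cap[0,1]^d}\ \sum_{y\in X}f(y-x)=\hat f(0)+\int\hat f\,d\Gamma\ge1.$$
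The terms with $y=x$ contribute 1, and the others are nonpositive. So all squared distances in $X$ are a.s. even integers.

The differences of points of $X$ therefore generate an even integral lattice of full rank, whose covolume is at least 1. As $X$ has density 1 and lies in one coset, this lattice is unimodular. The points of the coset missing from $X$ form a stationary set of density zero, so there are none. An even unimodular lattice of minimal distance at least $r$ is $E_8$ or the Leech lattice (Conway and Sloane (1999)).

*Condition 2).* Let $d\ne3$. Suppose that $z\notin\Lambda$, and that no point of $\Lambda$ other than some $x\in\Lambda$ is at distance less than 2 from $z$. For large $n$, remove $x+n\Lambda$ from $\Lambda$ and add $z+n\Lambda$. The new set is periodic and 2-separated, with density $\rho$. Condition 1), applied to a uniform random translate, shows that it is a coset of a lattice. But it contains a point of $\Lambda$ together with the translates of that point by a basis of $\Lambda$. It therefore contains $x$, a contradiction.

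For $d=3$, space is tiled by regular tetrahedra and octahedra of edge 2 with vertices in $X$. Cut each octahedron into eight tetrahedra with a vertex at its center. Every $z$ then lies in a tetrahedron of diameter 2 with at least three vertices in $X$. If $z\notin X$, strict convexity shows that it is at distance less than 2 from those vertices.

*Condition 3).* A member of $\mathcal X$ is specified by an orthogonal matrix, a bounded translation and, for $d=3$, one binary choice per layer. Round the first two to accuracy $c\zeta/R$. This gives a list of size polynomial in $R/\zeta$, multiplied for $d=3$ by $2^{O(R)}$, since only $O(R)$ layers are relevant. □
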